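# A sharp factor of three for ball-calibrated intrinsic dimensionality estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Nearest neighbor estimators of the intrinsic dimensionality (id) return too small a value when the id is high. The MiND$_{\rm KL}$ algorithm of Rozza et al. (2012) compensates by comparing the normalized neighbor distances of the data with those of equally large samples simulated in balls. Data are seldom drawn from a ball, so it is natural to ask what this comparison measures.

We answer this question for all log-concave distributions, for sample sizes ranging from polynomial to subexponential. On isotropic data of id $d$ the output lies asymptotically between $d/3$ and $d$, and on isotropic convex bodies between $d/2$ and $d$. All these bounds are attained. The output is asymptotic to $5d/6$ on hypercubes and to $2d/3$ on Gaussians. Without isotropy, the factor of three holds with $d$ replaced by the participation ratio of the covariance matrix. We analyze the algorithm itself, including its divergence estimator, which is applied to dependent samples.

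**Keywords** Intrinsic dimensionality estimation · Nearest neighbors · Log-concave distributions · Thin-shell inequality

## 1 Introduction

The id of a dataset guides dimensionality reduction and the choice of model complexity. Many estimators infer it from the ratio $\rho$ between the distances from a point to its first and to its $(k+1)$th nearest neighbor. When the sample size $N$ grows and the id $d$ is fixed, the limiting pdf of $\rho$ is

$$g(r;k,d)=kd\,r^{d-1}(1-r^d)^{k-1}. \tag{1}$$

Unfortunately, this approximation may need exponentially many points. For this reason MiND$_{\rm KL}$ (Lombardi et al. 2011; Rozza et al. 2012) simulates $N$ points in a ball of each candidate dimension, and returns the dimension whose ratios best resemble the observed ones. The method presumes that the data and the ball suffer the same finite sample bias. We ask how far this is true: *what does MiND$_{\rm KL}$ estimate when $d$ is much larger than $\log N$, and how wrong can it be?*

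For log-concave data with covariance $\Sigma$, under the growth conditions of Sect. 3.1, we prove that its output satisfies

$$\hat d=(1+o_{\mathbb P}(1))\,\frac{1}{1+\eta}\,\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2},\qquad 0\le\eta\le2+o(1).$$

Here $\eta$ is an explicit measure of the fluctuations of the distance from the mean, and both bounds on it are sharp.

For isotropic data in $\mathbb R^d$ the conditions are $d^7\le N\le e^{o(d)}$. In this range the ratios follow Eq. (1) with an exponent of order only $\sqrt{d\log N}$. The calibration thus reduces an unbounded error factor to at most three. On hypercubes and Gaussians, the remaining error persists throughout the range.

Section 2 reviews earlier work, and Sect. 3 fixes the setting. Section 4 bounds $\eta$. Sections 5 and 6 study the ratios of the data and of the simulated samples, and Sect. 7 proves the main theorem. Section 8 evaluates the limit on standard distributions, and Sect. 9 concludes.

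## 2 Related works

Likelihood estimators based on neighbor distances were studied by Levina and Bickel (2005), and their limit theory in fixed dimension by Penrose and Yukich (2013). Eckmann and Ruelle (1992) pointed out the need for exponentially many points. Calibration on synthetic data was proposed by Camastra and Vinciarelli (2002), who used hypercubes. Balls are used by MiND$_{\rm KL}$ and by its successor DANCo (Ceruti et al. 2014).

The closest work on calibration is that of Huang et al. (2026). They show experimentally that unequal norms distort it, and they derive limits of the neighbor angles for fixed $N$. The influence of norm fluctuations on nearest neighbors already appears in Newman et al. (1983), and a dimension based on the mean and variance of distances in Chávez et al. (2001). The exponent computed in Sect. 5 is a finite radius version of the local id (Amsaleg et al. 2015). To our knowledge, the high dimensional limit of a calibrated estimator has not been determined before, even for Gaussian data.

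Our constant three originates in the sharp thin-shell inequality of Chen and Klartag (2026), proved for general quadratic forms by Letwin (2026). Brazitikos and Milman (2026) applied it along Gaussian tilts to bound the mass of balls centered at the mean. Section 4 builds on their method, and the bound on $\Lambda_0'$ in Eq. (4) is theirs. We need more than this, namely the logarithmic derivative of the mass of a ball with a random center. We also need a sharp entropy bound, since their estimate, used directly, would give five in place of three.

## 3 The MiND$_{\rm KL}$ estimator

### 3.1 Setting

Let $x_1,\dots,x_N$ be independent points with law $\mu$ on $\mathbb R^D$, and let $\rho_i$ be their ratios. For each $m\le D$ the algorithm draws, independently of the data, $N$ uniform points in the unit ball of $\mathbb R^m$, with ratios $\check\rho_{jm}$. Its output $\hat d$ minimizes over $m$ the divergence estimate of Wang et al. (2006):

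$$\log\frac N{N-1}+\frac1N\sum_{i=1}^N\log\frac{\min_j|\rho_i-\check\rho_{jm}|}{\min_{j\ne i}|\rho_i-\rho_j|}. \tag{2}$$

We assume that $\mu$ has a log-concave density on an affine subspace of dimension $d$. Ratios are invariant under similarities. We may therefore regard $\mu$ as a centered measure on $\mathbb R^d$ whose covariance $\Sigma$ has largest eigenvalue 1. Put

$$L=\log N,\qquad T=\operatorname{tr}\Sigma,\qquad Q=\operatorname{tr}\Sigma^2,\qquad p=T^2/Q.$$

The number $p$ is the participation ratio. We have $Q\le T\le p\le d$, with equality throughout for isotropic data.

Limits are taken as $N\to\infty$, with $k\ge1$ fixed and $\mu,d,D$ depending on $N$. The constants $c,C>0$ depend at most on $k$. Our conditions are

- **(A)** $\log N=o(Q)$;
- **(B)** $N\ge D^7$ and $\log D=o(Q^{1/3})$.

Let $\mu_t$ be the probability measure proportional to $e^{-t\|y\|^2/2}\mu(dy)$. The Kullback–Leibler divergence $H(t)={\rm KL}(\mu_t\,\|\,\mu)$ is continuous and nondecreasing. Define $t_N>0$ by $Qt_N^2/2+H(t_N)=L$, and set

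$$\eta=\frac{2H(t_N)}{Qt_N^2},\qquad d_*=\frac p{1+\eta},\qquad \delta=2Tt_N=\sqrt{8d_*L}. \tag{3}$$

### 3.2 Known results

For matrices, $\|\cdot\|$ denotes the Hilbert–Schmidt norm. In (F1)–(F3), $Z$ is a centered log-concave vector with covariance $A$.

**(F1)** For symmetric $M$, $\operatorname{Var}\langle MZ,Z\rangle\le8\|A^{1/2}MA^{1/2}\|^2$ (Letwin 2026, Theorem 1.2).

**(F2)** If $b$ is a $C^1$ vector field with bounded Jacobian, then
$$|\mathbb E\langle b(Z),Z\rangle|\le\sqrt2\,\|A\|\,(\mathbb E\|\nabla b(Z)\|^2)^{1/2}.$$
Indeed, by Theorem 2.5 of Letwin (2026), the moment map Stein kernel $\tau$ of $A^{-1/2}Z$ (Fathi 2019) satisfies $\mathbb E\|A^{1/2}\tau A^{1/2}\|^2\le2\|A\|^2$. Cauchy–Schwarz gives (F2) for regular measures, and approximation in moments gives it in general.

**(F3)** If $A\preceq I$ and $f$ is 1-Lipschitz, then $\mathbb P(|f(Z)-\mathbb Ef(Z)|>s)\le Ce^{-cs}$. This is the Kannan–Lovász–Simonovits theorem (Bizeul et al. 2026, Theorem 1.1) combined with Gromov and Milman (1983).

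**(F4)** A probability measure proportional to $e^{\langle\theta,y\rangle-t\|y\|^2/2}\mu(dy)$, with $t>0$, has covariance at most $I/t$ (Brascamp and Lieb 1976).

**(F5)** If $P\ne0$ is a polynomial of degree at most $j$ and $Z$ is uniform on a convex body in $\mathbb R^n$, then $\mathbb P(|P(Z)|\le\epsilon\sup|P|)\le4n\epsilon^{1/j}$. The supremum is over the body (Brudnyi and Ganzburg 1973).

We also use the log-concavity of marginals (Prékopa 1973) and the Efron–Stein inequality.

## 4 Theoretical results on Gaussian tilts

Define
$$W_x(y)=\langle x,y\rangle+\tfrac12(T-\|y\|^2),\qquad \Lambda_x(t)=\log\int e^{tW_x}\,d\mu .$$
Since $\|x-y\|^2=\|x\|^2+T-2W_x(y)$, the superlevel sets of $W_x$ are the balls centered at $x$. The function $\Lambda_x$ is convex on $[0,\infty)$, with $\Lambda_x(0)=\Lambda_x'(0)=0$. Moreover, $H(t)=t\Lambda_0'(t)-\Lambda_0(t)$.

We first control how a tilt changes the covariance. For positive definite $A$, put $B=\Sigma^{-1/2}A\Sigma^{-1/2}$ and $\ell(A)=\|\log B\|$.

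**Lemma 1** *The following statements hold.*

*(a) $T-\operatorname{tr}A\le\sqrt Q\,\ell(A)$.*

*(b) If $A\preceq KI$ with $K\ge e$, then $\|A-\Sigma\|\le2K\ell(A)/\log K$.*

*(c) Let $\nu_s$ be a smooth path of measures as in (F4), with covariances $A_s$ and scores $\sigma_s=\partial_s\log(d\nu_s/d\mu)$. Then $\ell(A_s)$ changes at speed at most $(8\operatorname{Var}_{\nu_s}\sigma_s)^{1/2}$.*

*Proof* Since $I-B\preceq-\log B$, we have $T-\operatorname{tr}A\le-\operatorname{tr}(\Sigma\log B)$. This gives (a).

For (b), let $B_1$ be $B$ with its eigenvalues truncated at $K$. The function $(\lambda-1)/\log\lambda$ is increasing, so
$$\|\Sigma^{1/2}(B_1-I)\Sigma^{1/2}\|\le\|B_1-I\|\le K\ell/\log K.$$
The remainder $\Sigma^{1/2}(B-B_1)\Sigma^{1/2}$ lies between $0$ and $A$ and has rank at most $\ell^2/\log^2K$. Its norm therefore obeys the same bound.

For (c), let $\bar Y$ be a vector with law $\nu_s$, minus its mean. Then $\dot A=\operatorname{Cov}(\bar Y\bar Y^{\mathsf T},\sigma)$. Hence
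$$\partial_s\ell^2=2\operatorname{Cov}(\langle M\bar Y,\bar Y\rangle,\sigma),\qquad M=\Sigma^{-1/2}B^{-1}(\log B)\Sigma^{-1/2}.$$
Since $\|A^{1/2}MA^{1/2}\|=\ell$, the claim follows from (F1). □

Let $a(x)$ and $A(x)$ be the mean and covariance of the probability measure proportional to $e^{tW_x}\mu$. Along the path $e^{sW_x}\mu$ the score has variance $\Lambda_x''(s)$. Parts (c) and (a), with Cauchy–Schwarz, give
$$\ell(A(x))^2\le8t\Lambda_x'(t),\qquad \Lambda_x'(t)\le\langle x,a(x)\rangle+\tfrac12\sqrt Q\,\ell(A(x)).$$
For $x=0$ it follows that
$$\ell(A(0))\le4t\sqrt Q,\qquad \Lambda_0'(t)\le2Qt. \tag{4}$$
A random center adds an asymptotically Gaussian term.

**Lemma 2** *Let $Z$ be centered and log-concave with covariance $\beta\Sigma$, where $0<\beta\le1$. For $0<t\le1/e$,*
$$\left|\mathbb E\Lambda_Z(t)-\Lambda_0(t)-\beta Qt^2/2\right|\le CQt^2/\log(1/t).$$

*Proof* By (F4), $\nabla a(x)=tA(x)\preceq I$. In particular $\bar\ell^{\,2}=\mathbb E\,\ell(A(Z))^2$ is finite, because $\Lambda_x'\le\langle x,a(x)\rangle+T/2$. Apply (F2) to $b(x)=a(x)-t\Sigma x$, and use Lemma 1(b) with $K=1/t$:
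$$|\mathbb E\langle Z,a(Z)\rangle-\beta Qt|\le3\beta\sqrt Q\,\bar\ell/\log(1/t).$$
The inequalities preceding Eq. (4) now give $\bar\ell^{\,2}\le8Qt^2+28t\sqrt Q\,\bar\ell$, so $\bar\ell\le29t\sqrt Q$. Therefore
$$\mathbb E\langle Z,a(Z)\rangle=\beta Qt\,\big(1+O(1/\log(1/t))\big).$$
Apply this to $vZ$ for $0<v\le1$, and integrate the identity $\partial_v\mathbb E\Lambda_{vZ}(t)=t\,\mathbb E\langle Z,a(vZ)\rangle$. □

In the next proof we undo the tilt around a moving center. This removes the contribution of the mean, which (F1) does not control.

**Theorem 1** *As $t\to0$, $H(t)\le(1+o(1))Qt^2$, uniformly in $\mu$. Consequently, under (A),*
$$0\le\eta\le2+o(1),\qquad (2/3-o(1))L\le Qt_N^2\le2L. \tag{5}$$

*Proof* Fix $\epsilon\in(0,1)$ and put $s_1=(1-\epsilon)t$. For $0\le s\le s_1$, consider the probability measure proportional to $e^{s\|y-z\|^2/2}\mu_t(dy)$. The map sending $z$ to $z$ minus the mean of this measure is a gradient, with Jacobian $I+s\operatorname{Cov}\succeq I$. It therefore has a unique zero $z_s$, which is smooth in $s$.

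Let $\nu_s$ be the corresponding measure, with mean $z_s$ and covariance $A_s$. Put $\Gamma=\max_s\|A_s\|$. Up to a constant, the score is $\sigma=\|\bar Y\|^2/2-s\langle\dot z_s,\bar Y\rangle$, and $\dot z_s=\operatorname{Cov}(\bar Y,\sigma)$. Thus
$$\operatorname{Var}\sigma=\operatorname{Cov}(\|\bar Y\|^2/2,\sigma)-s\|\dot z_s\|^2 .$$
By (F1) and Cauchy–Schwarz, both $\operatorname{Var}\sigma$ and the covariance on the right are at most $2\Gamma^2$.

Lemma 1(c) and Eq. (4) give $\ell(A_s)\le4t(\sqrt Q+\Gamma)$. Since $A_s\preceq I/(\epsilon t)$, Lemma 1(b) yields
$$\Gamma\le\sqrt Q+\frac{8(\sqrt Q+\Gamma)}{\epsilon\log(1/(\epsilon t))}.$$
Hence $\Gamma^2\le(1+o(1))Q$.

Now let $\psi(s)=\log\int e^{s\|y-z_s\|^2/2}d\mu_t$. Then $\psi'=\operatorname{tr}A_s/2$ and $\psi''\le2\Gamma^2$. Also $\operatorname{tr}A_0\le T-2\Lambda_0'(t)$, so
$$\psi(s_1)\le s_1\big(T/2-\Lambda_0'(t)\big)+\Gamma^2t^2 .$$
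On the other hand, Jensen's inequality with respect to $\mu$ gives $\psi(s_1)\ge s_1T/2-\Lambda_0(t)$. Comparing the two bounds and using Eq. (4), we obtain $H(t)\le\Gamma^2t^2+2\epsilon Qt^2$.

As $\epsilon$ is arbitrary, the first claim follows. Equation (5) follows because $t_N^2\le2L/Q\to0$. □

## 5 Considerations about the normalized distances of the data

Put $u_i=\delta(1-\rho_i)$ and
$$q(u)=ke^{-u}(1-e^{-u})^{k-1},\qquad u>0 .$$
We show that $u_i$ has limiting pdf $q$. This amounts to Eq. (1) with $d$ replaced by $\delta$. Condition (A) is assumed throughout the section.

### 5.1 Typical centers

The function $x\mapsto\Lambda_x(t)$ is nonnegative and has Hessian $t^2A(x)\preceq tI$. Hence $\|\nabla_x\Lambda_x\|^2\le2t\Lambda_x$, so $\sqrt{\Lambda_x(t)}$ is $\sqrt{t/2}$-Lipschitz in $x$.

Let $t\le2t_N$ and let $Z$ be as in Lemma 2. By (F3), for each fixed $\epsilon>0$,
$$\left|\Lambda_Z(t)-\Lambda_0(t)-\beta Qt^2/2\right|\le\epsilon L$$
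except with probability $C\exp(-c_\epsilon(LQ)^{1/4})$. Under $\mu$, the inequality $|\,\|x\|^2-T|\le\epsilon T$ fails with a probability obeying the same bound.

The quantity $(LQ)^{1/4}$ is of larger order than $\sqrt L$, and under (B) also than $\log D$. Put $\pi_N=e^{-3\sqrt L}$, or $\pi_N=e^{-3\sqrt L}/D$ when (B) is assumed. Write $\Phi(t)=\Lambda_0(t)+Qt^2/2$.

Since $\Lambda_x$ is monotone and $\Phi'(t)\le3Qt$, a finite grid of values of $t$ controls all $t\le2t_N$. Letting $\epsilon\to0$ slowly, we obtain a set $G$ with $\mu(G)\ge1-\pi_N$ on which, uniformly,
$$\sup_{t\le2t_N}|\Lambda_x(t)-\Phi(t)|=o(L),\qquad \|x\|^2=(1+o(1))T. \tag{6}$$
Taking $\beta=1/2$, we also have, with probability at least $1-\pi_N$,
$$\Lambda_{(x_1+x_2)/2}(t_N)\le\Phi(t_N)-Qt_N^2/4+o(L). \tag{7}$$

Let $F_x(r)$ be the mass of the ball with center $x$ and radius $r$. Put $w_N=\Phi'(t_N)$, so that $t_Nw_N-\Phi(t_N)=L$.

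**Lemma 3** *Let $x\in G$, and suppose that the ball $\{W_x\ge w\}$ has radius $r$ with $|\log(NF_x(r))|\le\sqrt L$. Then, uniformly, and for both one-sided derivatives,*
$$w=w_N+o(L/t_N),\qquad rF_x'(r)/F_x(r)=(1+o(1))\,\delta .$$

*Proof* The function $h(w)=-\log\mu(W_x\ge w)$ is convex by Prékopa's theorem. Its Legendre transform satisfies $h^*\le\Lambda_x$ by Markov's inequality. Conversely, with $t'=(1-1/L)t$,
$$e^{\Lambda_x(t')}=\int t'e^{t'v-h(v)}\,dv\le1+Le^{h^*(t)}.$$
For $t\in[t_N/2,2t_N]$ we have $\Lambda_x(t')=\Phi(t)+o(L)\ge cL$. Hence $h^*=\Phi+o(L)$ on this interval.

Let $s>0$ be a subgradient of $h$ at $w$. The function $t\mapsto(h^*(t)+h(w))/t$ is quasi-convex on $(0,\infty)$ and attains its minimum value $w$ at $s$. On $[t_N/2,2t_N]$ it equals $(\Phi(t)+L)/t+o(L/t_N)$. Since $\Phi''\ge Q$,
$$\frac{\Phi(t)+L}{t}\ge w_N+\frac{Q(t-t_N)^2}{2t},$$
with equality at $t_N$.

By Eq. (5), for each fixed small $\epsilon$ the values at $(1\pm\epsilon)t_N$ eventually exceed the value at $t_N$. Quasi-convexity forces $s=(1+o(1))t_N$, and then $w=w_N+o(L/t_N)=o(T)$. Finally, $r^2=\|x\|^2+T-2w=(2+o(1))T$ and $rF_x'/F_x=r^2h'(w)$. □

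### 5.2 The pdf of the ratios

Let $U_j$ be the mass of the ball centered at $x_i$ that reaches its $j$th neighbor. Call $x_i$ *regular* if
$$x_i\in G,\qquad |\log(NU_{k+1})|\le\sqrt L/2,\qquad u_i\le\sqrt L/4,$$
and let $\xi_i$ be the indicator of this event.

**Theorem 2** *Under (A), $\mathbb P(\xi_1=0)\le Ce^{-\sqrt L/5}$. The measure $\mathbb P(u_1\in du,\ \xi_1=1)$ has a density satisfying*
$$\hat q(u)=q(u)\,e^{o(1)(1+u)}$$
*uniformly on $(0,\sqrt L/4]$. In particular $\hat q(u)\le Ce^{-u/2}$, and the law of $u_1$ converges to $q$ in total variation.*

*Proof* Given $x_1$, the $U_j$ are uniform order statistics. Thus $V=\log(U_{k+1}/U_1)$ has pdf $q$ and is independent of $(x_1,U_{k+1})$. The first two regularity conditions fail with probability at most $Ce^{-\sqrt L/2}$.

Fix $x_1$ and $U_{k+1}$ satisfying them. Then $u_1$ is an increasing function of $V$ vanishing at zero. By Lemma 3, and since $\sqrt L/\delta\to0$, its derivative is $1+o(1)$ for $V\le\sqrt L/2$. A change of variables proves the claims. □

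The ratios are dependent, because many points may share a neighbor. Equation (7) limits this effect.

**Lemma 4** *Under (A) and (B), uniformly over Borel functions with $|f|\le9L$,*
$$\operatorname{Var}\Big(\frac1N\sum_i\xi_if(u_i)\Big)=o(1/D).$$

*Proof* Let $B_x$ be the ball centered at $x$ with mass $e^{\sqrt L}/N$. The $i$th term is determined by $x_i$ and the sample points in $B_{x_i}$. By Efron–Stein, the variance is at most $CL^2\,\mathbb E(1+\Delta)^2/N$, where $\Delta$ counts the indices $i<N$ with $x_i\in G$ and $x_N\in B_{x_i}$.

If $x_1,x_2\in G$, Lemma 3 shows that $W_{(x_1+x_2)/2}\ge w_N-o(L/t_N)$ on $B_{x_1}\cap B_{x_2}$. When Eq. (7) holds, Markov's inequality bounds the mass of this intersection by
$$\exp\big(-L-Qt_N^2/4+o(L)\big)\le N^{-7/6+o(1)}.$$
Hence $\mathbb E\Delta^2\le e^{\sqrt L}+N^{5/6+o(1)}+N\pi_Ne^{\sqrt L}$. This suffices because $D\le N^{1/7}$. □

## 6 The simulated samples

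In this section we assume (A) and (B), and $F_y$ refers to the uniform law on the unit ball of $\mathbb R^m$.

For the isotropic ball, $W_0=(m-(m+2)U^{2/m})/2\le\log(1/U)$, with $U$ uniform on $(0,1)$. Therefore $H(t)\le\Lambda_0(2t)\le-\log(1-2t)$. If $m/L\to\infty$, the ball thus has $\eta\to0$, and Sect. 5 applies to it with exponent
$$\delta_m=(1+o(1))\sqrt{8mL}. \tag{8}$$

We rescale the simulated ratios by the exponent of the *data*, setting
$$\check u_{jm}=\delta(1-\check\rho_{jm}),\qquad f_m(u)=\log\Big(N\min_j|u-\check u_{jm}|\Big),\qquad S_m(s)=\int_{\{f_m>\log s\}}q(u)\,du .$$

Define $R$ by $F_y(R)=e^{\sqrt L}/N$ for $\|y\|=1$. Then $N^{-1/m}\le R\le2$. By Prékopa's theorem and symmetry, $F_y(R)$ is nonincreasing in $\|y\|$. A binomial tail bound shows that, except with probability $N^{-10}$, every simulated point has $k+1$ neighbors within distance $R$.

### 6.1 Concentration

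**Lemma 5** *Uniformly in $m$, and for $s$ in a bounded set, $\operatorname{Var}S_m(s)\le N^{-1+o(1)}$.*

*Proof* We claim that $NF_y(R)\le N^{o(1)}\|y\|^{-m/2}$. For $m\le\sqrt L$ this follows from $(R/2)^m\le F_y(R)\le R^m$.

For $m>\sqrt L$, let $\omega$ be the distribution function of the distance between two independent uniform directions. Its density is proportional to $r^{m-2}(1-r^2/4)^{(m-3)/2}$ on $(0,2)$, so $\omega(r)/r^{m-1}$ is nonincreasing. From
$$\|x-y\|^2\ge\|x\|\,\|y\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2$$
we get $F_y(R)\le2\omega(R)\|y\|^{-m/2}$. For a center on the boundary, considering only points of norm at least $1-R/m$ gives
$$e^{\sqrt L}/N\ge(1-e^{-R})\,\omega(R-R/m)\ge cR\,\omega(R).$$
Since $R\ge e^{-\sqrt L}$, the claim follows.

Let $\Delta$ count the sample points within distance $R$ of a given one. As $\|y\|^m$ is uniform and $F_y\le1$, the claim gives $\mathbb E\Delta^2\le N^{o(1)}$. Replacing a point alters only its own ratio and those of points within $R$ of its old or new position, except with probability $2N^{-10}$. Each altered ratio changes $S_m(s)$ by at most $Cs/N$. Efron–Stein completes the proof. □

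### 6.2 Poisson approximation

Equation (2) probes the simulated ratios at scale $1/N$, where their dependence could matter. We handle it with a size-bias coupling, in the manner of Barbour et al. (1992).

**Lemma 6** *Suppose that $m\le D$, $m/L\to\infty$ and $0<s\le e^{\sqrt L}$. Put $\theta(u)=N\,\mathbb P(|\check u_{1m}-u|\le s/N)$. For large $N$,*
$$\int\left|\mathbb P(f_m(u)>\log s)-e^{-\theta(u)}\right|du\le2sN^{-1/10}.$$

*Proof* We first bound the probability of a small cluster. Choose a typical center $x$ for the ball, with $\|x\|\ge1-1/m$, and choose $r$ with $F_x(r)=e^{\sqrt L}/N$. Then $r\ge1/2$ and $R\le r+1/m$. By Lemma 3, the concave function $\log F_x$ has slope $O(\sqrt{mL})=o(m)$ at $r$.

For fixed $n$, a point $y$ on the same ray with $\|y\|^m\ge N^{-n}$ is within $O(L/m)$ of $x$. Hence $F_y(R)\le N^{-1+o(1)}$, and by symmetry this holds on every ray. Now consider a fixed forest with $n$ edges whose vertices are independent uniform points. Integrating its leaves successively gives
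$$\mathbb P(\text{all its edges have length at most }R)\le N^{-n+o(1)}. \tag{9}$$

Next we construct the coupling. Let $y_1,\dots,y_N,z_1,z_2,\dots$ be independent uniform points. Let $\mathcal B$ be the ball centered at $y_1$ that reaches its $(k+1)$th neighbor among the $y_j$. Form $\mathbf Y$ from $y_1$, these $k+1$ neighbors, and the first $N-k-2$ points $z_j$ outside $\mathcal B$. Then $\mathbf Y$ is distributed as a simulated sample with first point $y_1$. The sample $\mathbf Z=\{z_1,\dots,z_N\}$ is independent of the rescaled ratio $\check u_{1m}$ of $y_1$.

Call $y_1$ and the points $z_j$ with $|j-N|\le e^{2\sqrt L}$ the *roots*. Except with probability $CN^{-10}$, the following hold:

- in both samples every point has $k+1$ neighbors within distance $R$;
- at most $e^{2\sqrt L}$ of the points $z_1,\dots,z_{2N}$ lie in $\mathcal B$.

Each point of $\mathbf Y\triangle\mathbf Z$ is then within $R$ of a root. Call a point *affected* if it, or one of its $k+1$ neighbors in either sample, belongs to $\mathbf Y\triangle\mathbf Z$. Unaffected points have the same ratio in both samples.

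We say that the coupling *fails* on the exceptional event above, or if some affected point $v\ne y_1$ has, in either sample, a rescaled ratio within $2s/N$ of $\check u_{1m}$. In the latter case let $a,b$ be the first and $(k+1)$th neighbors of $y_1$, and let $a',b'$ be those of $v$. Then
$$P=\|y_1-a\|^2\|v-b'\|^2-\|v-a'\|^2\|y_1-b\|^2$$
satisfies $|P|\le64s/N$.

Some of these six points may coincide. Nevertheless $P$ is a nonzero polynomial, even when all points are restricted to a line. Otherwise unique factorization would give $\{y_1,a\}=\{v,a'\}$ and $\{y_1,b\}=\{v,b'\}$, and hence $a=b$. There are finitely many patterns of coincidences, so $\sup|P|\ge c$ over configurations in a fixed segment of length $1/2$.

The six points are joined to roots by paths of at most three edges of length at most $R$, with vertices among $y_1,\dots,y_N,z_1,\dots,z_{2N}$. They therefore belong to a forest of bounded size with one root per tree. There are at most $N^{n+o(1)}$ such labeled forests with $n$ edges.

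Conditioned on the event in Eq. (9), the vertices of a given forest are jointly uniform on a convex body of dimension at most $Cm$. Since $R\ge1/2$, this body contains the configurations in the segment. Equation (9), (F5) and a union bound show that the coupling fails with probability at most
$$N^{o(1)}\,m\,(e^{\sqrt L}/N)^{1/4}\le N^{-1/10}.$$

Finally, let $n_u$ and $n_u'$ count the rescaled ratios of $\mathbf Y$ and $\mathbf Z$ within $s/N$ of $u$. If $|\check u_{1m}-u|\le s/N$ and the coupling succeeds, then $n_u=n_u'+1$. By exchangeability, $\varphi(z)=\mathbb Ez^{n_u}$ satisfies
$$\varphi'(z)=N\,\mathbb E\big[z^{n_u-1};\ |\check u_{1m}-u|\le s/N\big].$$
Thus $|\varphi'-\theta(u)\varphi|\le\varepsilon(u)$ on $[0,1]$, where $\varepsilon(u)=N\,\mathbb P(|\check u_{1m}-u|\le s/N,\ \text{failure})$. Integrating the derivative of $e^{-\theta(u)z}\varphi(z)$ gives $|\varphi(0)-e^{-\theta(u)}|\le\varepsilon(u)$. Since $\int\varepsilon(u)\,du\le2sN^{-1/10}$, the lemma follows. □

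Write $q_\lambda(u)=\lambda q(\lambda u)$ for $0<\lambda<\infty$, and put $q_0=q_\infty=0$.

**Corollary 1** *Let $m\le D$ depend on $N$.*

*(a) If $\sqrt{m/d_*}\to\lambda\in[0,\infty]$, then $\mathbb ES_m(s)\to\int e^{-2sq_\lambda}q$ for every fixed $s>0$.*

*(b) If $m=\lceil d_*\rceil$ and $1\le s\le e^{\sqrt L}$, then $\int_0^\infty\mathbb P(f_m(u)>\log s)\,e^{-u/2}du\le Cs^{-c}$.*

*Proof* By (A) and Eq. (5), $d_*/L\to\infty$. If $0<\lambda<\infty$, Theorem 2 and Eq. (8) show that the law of $\check u_{1m}$ tends to $q_\lambda$ in total variation. Hence $\theta\to2sq_\lambda$ in $L^1$, and Lemma 6 gives (a).

If $\lambda\in\{0,\infty\}$, then $\check u_{1m}$ leaves every compact subset of $(0,\infty)$ in probability. Along subsequences with $m/L\to\infty$, this again follows from Theorem 2. When $m=O(L)$, convexity of the ball gives $F_y(\rho r)\ge\rho^mF_y(r)$. Hence $\check\rho_{1m}\le e^{-V/m}$, where $V$ has pdf $q$, and $\check u_{1m}\to\infty$ because $\delta/m\to\infty$. In both cases $\theta\to0$ in $L^1$ on compact subsets of $(0,\infty)$. Since $\mathbb P(f_m(u)\le\log s)\le\theta(u)$, we get $\mathbb ES_m(s)\to1$.

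For (b), Theorem 2 bounds the law of $\check u_{1m}$ below by the density $ce^{-2u}(1-e^{-u})^{k-1}$ on $(0,\sqrt L/5]$. Hence $\theta(u)\ge cs^{1/6}$ for $s^{-1/(2k)}\le u\le\frac16\log s$. Use Lemma 6 on this interval, and bound the probability by 1 outside it. □

## 7 The outcome of the pdf comparison

**Theorem 3** *Under (A) and (B), $\hat d/d_*\to1$ in probability. In particular, for every $\epsilon>0$,*
$$\mathbb P\Big(\tfrac13-\epsilon\le\hat d/p\le1+\epsilon\Big)\to1 .$$

*Proof* Only the numerators in Eq. (2) depend on $m$, so $\hat d$ minimizes $J_m=N^{-1}\sum_if_m(u_i)$.

We first remove the randomness of the data. On $[0,\delta]$ we have $f_m\le2L$. For fixed $\rho\in[0,1]$, apply (F5) to $\|y-y'\|^2-\rho^2\|y-y''\|^2$. It shows that three uniform points produce a ratio within $N^{-10}$ of $\rho$ with probability at most $CmN^{-5}$. By a union bound, $f_m(u_i)\ge-9L$ for all $i$ and $m$, except with probability $CD^2/N$.

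By Theorem 2, the irregular points form a fraction $o_{\mathbb P}(1/L)$ of the data. Condition on the simulated samples, and apply Lemma 4 and Chebyshev's inequality to each $m$. This gives
$$\max_{m\le D}\Big|J_m-\int\max(f_m,-9L)\,\hat q\Big|=o_{\mathbb P}(1). \tag{10}$$

Next we remove the randomness of the simulation. Fix $K>0$ and let $[\,\cdot\,]_K$ denote truncation to $[-K,K]$. Let $V$ have pdf $q$, let $E$ be an independent standard exponential variable, and define
$$\Xi_\lambda=\log\frac{E}{2q_\lambda(V)},\qquad \mathcal J_K(\lambda)=\mathbb E[\Xi_\lambda]_K ,$$
with $\Xi_0=\Xi_\infty=+\infty$. The function $\mathcal J_K$ is continuous on $[0,\infty]$. Moreover,
$$\int[f_m]_K\,q=-K+\int_{-K}^KS_m(e^v)\,dv,\qquad \mathbb P(\Xi_\lambda>v)=\int e^{-2e^vq_\lambda}q .$$
Corollary 1(a) applies along a subsequence of any sequence of candidates $m$. Together with Lemma 5 and a union bound, it yields
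$$\max_{m\le D}\Big|\int[f_m]_K\,q-\mathcal J_K\big(\sqrt{m/d_*}\big)\Big|=o_{\mathbb P}(1).$$
By Theorem 2 we may replace $q$ by $\hat q$ in this integral.

The set $\{f_m<-v\}$ always has length at most $2e^{-v}$. Equation (10) therefore implies, uniformly in $m$,
$$J_m\ge\mathcal J_K\big(\sqrt{m/d_*}\big)-Ce^{-K}-o_{\mathbb P}(1). \tag{11}$$
For the candidate $m_*=\lceil d_*\rceil\le D$ it implies
$$J_{m_*}\le\mathcal J_K(1)+\int(f_{m_*}-K)_+\,\hat q+o_{\mathbb P}(1). \tag{12}$$
By Corollary 1(b), the last integral has expectation at most $Ce^{-cK}+CLe^{-c\sqrt L}$.

It remains to compare the limits. The mean $\mathbb E\Xi_1$ is finite, and for $\lambda\ne1$
$$\mathbb E\Xi_\lambda=\mathbb E\Xi_1+{\rm KL}(q\,\|\,q_\lambda)>\mathbb E\Xi_1 ,$$
where the value is $+\infty$ at the endpoints. Since $\mathbb P(\Xi_\lambda<-v)\le2ke^{-v}$, the functions $\mathbb E\min(\Xi_\lambda,K)$ are continuous on $[0,\infty]$. They are at most $\mathcal J_K(\lambda)$, and they increase to $\mathbb E\Xi_\lambda$ as $K\to\infty$.

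By compactness there is $\gamma>0$ such that $\mathcal J_K(\lambda)\ge\mathbb E\Xi_1+\gamma$ whenever $|\lambda^2-1|\ge\epsilon$ and $K$ is large. Also $\mathcal J_K(1)\to\mathbb E\Xi_1$. For large $K$, Eqs. (11) and (12) and Markov's inequality give
$$\limsup_N\mathbb P(|\hat d/d_*-1|\ge\epsilon)\le Ce^{-cK}/\gamma .$$
Letting $K\to\infty$ proves the first claim. The second follows from Eq. (5). □

## 8 Evaluation on standard distributions

**Corollary 2** *Assume (A) and (B).*

*(a) Suppose that the coordinates are independent multiples of copies of one fixed log-concave variable with kurtosis $\kappa$. Then $\hat d/p\to4/(\kappa+3)$ in probability.*

*(b) For uniform data on isotropic convex bodies, $\hat d/d\ge1/2-o_{\mathbb P}(1)$. For regular simplices, $\hat d/d\to1/2$ in probability.*

*Proof* For one coordinate of unit variance, $H(t)\sim(\kappa-1)t^2/8$ as $t\to0$. Additivity of the divergence gives $\eta\to(\kappa-1)/4$, which proves (a).

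For (b) we use the cone construction of Chen and Klartag (2026, Sect. 4). Let $X\sim\mu$, put $n=d+1$, and let $n(1+\zeta)$ be an independent Gamma variable with shape $n$. Then
$$\tilde X=\Big(\sqrt{n/(n+1)}\,(1+\zeta)X,\ \sqrt n\,\zeta\Big)$$
is isotropic and log-concave. For the simplex it is an orthogonal image of independent centered exponentials. Let $\tilde\Lambda_0$ and $\tilde H$ refer to $\tilde X$, and let $t$ be of order $t_N$.

The event $|\zeta|>t^{1/3}$ contributes at most $2\exp(nt/2-cnt^{2/3})=o(1)$ to $e^{\tilde\Lambda_0(t)}$. On its complement, Eq. (4) gives
$$\log\mathbb E\big[e^{t(n-\|\tilde X\|^2)/2}\,\big|\,\zeta\big]=\Lambda_0(t)-nt(\zeta+\zeta^2)+o(dt^2).$$
Now $\mathbb Ee^{-nt\zeta}=e^{nt}(1+t)^{-n}$. Under the law tilted by $e^{-nt\zeta}$, we have $|\zeta|\le2t$ with probability tending to one. Therefore
$$\tilde\Lambda_0(t)=\Lambda_0(t)+(1/2+o(1))\,dt^2 .$$

The derivative of $\Lambda_0(t)/t$ is $H(t)/t^2$. Hence the average of $(\tilde H-H)/t^2$ over $[t_N,(1+\epsilon)t_N]$ is $(1/2+o(1))d$. Theorem 1 for $\tilde X$ and the monotonicity of $H$ give $\eta\le1+\epsilon+o(1)$. For the simplex $\tilde H(t)\sim dt^2$, and the interval $[(1-\epsilon)t_N,t_N]$ similarly gives $\eta\ge1-\epsilon-o(1)$. □

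Table 1 collects the resulting values. Its first and last rows show that Theorem 3 is sharp.

**Table 1** Limits for isotropic data with $D=d$ and $d^7\le N\le e^{o(d)}$

| Distribution | $\lim\eta$ | $\lim\hat d/d$ |
|---|---|---|
| Ball | 0 | 1 |
| Hypercube | 1/5 | 5/6 |
| Gaussian | 1/2 | 2/3 |
| Regular simplex | 1 | 1/2 |
| Independent Laplace coordinates | 5/4 | 4/9 |
| Independent exponential coordinates | 2 | 1/3 |

These values are asymptotic. Rozza et al. (2012) report 22.55 for a hypercube with $d=24$ and 19.35 for a Gaussian with $d=20$, using $N=2500$. There $\log N/d$ exceeds $0.3$, which is far from the regime (A). Our results show that this accuracy does not persist as the id grows with $N$ in the range of Table 1.

## 9 Conclusions and future works

On log-concave data of high id, MiND$_{\rm KL}$ estimates the participation ratio divided by a factor between one and three. Given the covariance, this factor depends only on the law of the distance from the mean. On isotropic data, polynomially many points therefore give the correct order of the id, but no subexponential enlargement of the sample removes the errors in Table 1.

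We have not optimized the exponent 7 in (B), and our bounds give no guarantee at small $d$. It remains to determine the sharp constants when $\log N$ is proportional to $d$, and to treat non-linearly embedded manifolds and the angular component of DANCo.
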